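# Thinning KernelSHAP: Rate-Optimal Shapley Value Estimation for Stochastic Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Global explanations such as SAGE are Shapley values of stochastic cooperative games, so they average a local Shapley vector over random examples. We determine how many black-box game evaluations this average requires. Let $d$ be the number of players, $\Sigma$ the covariance of the local vectors, and $R$ the mean residual of the paired KernelSHAP regression. For any budget $n\ge Cd\log d$, we construct an exactly unbiased estimator that needs no knowledge of the game. On every game with finite second moments, its mean squared error is
$$O\Big(\frac{(\operatorname{Tr}\Sigma^{1/2})^2+d\tau+dR}{n}\Big),$$
where $\tau$ sums the eigenvalues of $\Sigma$ beyond the largest $\Theta(n/d)$. For every prescribed spectrum and residual, this is minimax optimal up to a constant factor in the budget (assuming $n\le 2^{d/2-2}$ when $R>0$). In the same range, the best worst-case error of estimators that fix their evaluations in advance has order $d(\operatorname{Tr}\Sigma+R)/n$. This is up to $d$ times larger when the spectrum decays and $R$ is small.

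## 1 INTRODUCTION

The Shapley value [24] is used both to explain single predictions [20, 25] and to summarize a model over a whole population [10, 23]. The second task is expensive because it involves two averages, one over coalitions and one over examples. Covert and Lee [9] cast it as a *stochastic cooperative game* and extended KernelSHAP to this setting by drawing a fresh example with each coalition, or with each complementary pair.

Finite-sample guarantees are now available for deterministic games [8, 19, 22, 27], and the effect of pairing is well understood [13, 21]. Stochastic games raise a further question: how should a budget be divided among examples? One can spend a few evaluations on each of many examples, or explain a few examples completely. Both strategies pay a factor of $d$, the number of players, for the variation between examples.

We show when this factor can be removed, and by how much. Our approach measures many examples coarsely, discards some of them without changing the weighted mean of those measurements, and measures the rest more finely. Only the last survivors are explained completely. Our contributions are:

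1. An unbiased estimator, for budgets $n\ge Cd\log d$, whose error adapts to the unknown spectrum of the local explanations under only a second moment assumption (Theorem 1)
2. A matching lower bound for every spectrum, covering biased and adaptive estimators, with the restriction $n\le2^{d/2-2}$ when the regression residual is nonzero (Theorem 2)
3. The minimax rate of non-adaptive estimators in the same range, which can be worse by a factor of order $d$ (Theorem 3)

For additive games, these results also give the minimax rate for estimating the mean of a random vector from $n\ge Cd\log d$ scalar linear measurements.

## 2 STOCHASTIC COOPERATIVE GAMES

We first describe the estimation problem and the quantities that govern its difficulty.

**Notation.** There are $d\ge2$ players. Coalitions are vectors $z\in\{0,1\}^d$ of size $|z|$, and $P=I-\mathbf 1\mathbf 1^T/d$. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants. For a positive semidefinite matrix $\Gamma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a real $k\ge0$, we write
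$$\Lambda(\Gamma)=\operatorname{Tr}\Gamma^{1/2},\qquad \tau_k(\Gamma)=\sum_{i>k}\lambda_i .$$

### 2.1 Shapley Values as Regression Coefficients

The Shapley vector of a game $v$ is the unique solution [7, 20] of
$$\min_\beta\sum_{0<|z|<d}\mu_{\rm Sh}(z)\big(v(\mathbf 0)+z^T\beta-v(z)\big)^2\quad\text{s.t.}\quad \mathbf 1^T\beta=v(\mathbf 1)-v(\mathbf 0),\tag{1}$$
where
$$\mu_{\rm Sh}(z)=\frac{d-1}{\binom d{|z|}\,|z|\,(d-|z|)}.$$

A stochastic game is a function $V(z,U)$ of a coalition and a random *example* $U$. We assume throughout that $\mathbb E V(z,U)^2<\infty$ for all $z$. Let $a(u)$ be the Shapley vector of $V(\cdot,u)$, which we call the *local* vector. The target is
$$\phi=\mathbb E\,a(U),$$
which is also the Shapley vector of the mean game [9].

### 2.2 Evaluation Model

Let $U_1,U_2,\dots$ be independent examples. In one *evaluation*, an estimator chooses $(z,t)$ and receives $V(z,U_t)$. It learns nothing else about the game or the examples. Estimators may be randomized, and they make at most $n$ evaluations. An estimator is *non-adaptive* if it draws its list of pairs $(z,t)$ before seeing any value.

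### 2.3 Spectrum and Residual

Let $\Sigma=\operatorname{Cov}(a(U))$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, with $\sigma_i\ge0$ and $\sigma_i=0$ for $i>d$. We call $\sigma$ the *spectrum* of the game and abbreviate
$$\Lambda=\sum_i\sigma_i,\qquad\tau_k=\sum_{i>k}\sigma_i^2 .$$
Then $\tau_0=\operatorname{Tr}\Sigma$ and $\tau_0\le\Lambda^2\le d\tau_0$.

Paired sampling [9] gives access to the game
$$Y(z,u)=\tfrac12\big(V(z,u)-V(\mathbf 1-z,u)+V(\mathbf 1,u)-V(\mathbf 0,u)\big).$$
A game and its dual have the same Shapley vector, so $Y(\cdot,u)$ has Shapley vector $a(u)$. Also $Y(\mathbf 0,u)=0$ and $Y(\mathbf 1,u)=\mathbf 1^Ta(u)$. Define
$$r(z,u)=Y(z,u)-z^Ta(u),\qquad R(u)=\sum_{0<|z|<d}\mu_{\rm Sh}(z)\,r(z,u)^2,\qquad R=\mathbb E R(U).$$
The *residual* $R$ is the mean optimal value of Eq. 1 for $Y$. It vanishes when every $V(\cdot,u)$ has at most pairwise interactions [21], since $z_iz_j-(1-z_i)(1-z_j)$ is affine.

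## 3 A THINNED REGRESSION ESTIMATOR

The estimator alternates between measuring examples and discarding them. We introduce these two operations and then combine them. The lemmas are proved in Appendix A.

### 3.1 Sketches and Local Estimates

A *probe* draws $p$ uniformly from $[1/4,3/4]$ and then draws $z$ with independent Bernoulli$(p)$ entries. With $\kappa_0=\mathbb E\,p(1-p)=11/48$ and $x=(z-p\mathbf 1)/\sqrt{\kappa_0}$, its response on example $u$ is
$$\big(Y(z,u)-pY(\mathbf 1,u)\big)/\sqrt{\kappa_0}=x^Ta(u)+r(z,u)/\sqrt{\kappa_0}.$$

A *level-$j$ sketch* consists of $k=C_1j$ independent probes, where $C_1$ is an absolute integer fixed in Appendix A. Stacking the responses and dividing by $\sqrt k$ gives
$$y(u)=Ga(u)+\nu(u)\in\mathbb R^k,$$
where $G$ has rows $x^T/\sqrt k$ and $\nu(u)$ collects the residual terms. Applying a sketch to one example costs $O(j)$ evaluations.

A sketch at level $d$ is enough to explain one example. We remove its bias by regression adjustment [27], using the size-uniform coalitions of [22].

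**Lemma 1.** *A non-adaptive procedure with $O(d)$ evaluations on an example $u$ returns a vector $b$ with $\mathbb E b=a(u)$ and $\mathbb E\|b-a(u)\|^2\lesssim R(u)$.*

Running this procedure on a fresh example gives a *local draw*. Smaller sketches suffice for local vectors that lie near a low-dimensional set.

**Lemma 2.** *Fix an affine subspace $A\subseteq\mathbb R^d$ of dimension at most $4j$ and a point $\psi\in A$. Draw a level-$j$ sketch and set $s(u)=\operatorname{dist}(y(u),GA)$. There is an affine map $F$, depending only on $(A,\psi,G)$, such that for every fixed $u$,*
$$\|a(u)-F(y(u))\|^2\le 8s(u)^2+Z(u),$$
*where $Z(u)\ge0$ and, in expectation over the sketch,*
$$\mathbb E\,s(u)^2\lesssim\operatorname{dist}(a(u),A)^2+R(u),\qquad \mathbb E Z(u)\lesssim R(u)+e^{-j}\|a(u)-\psi\|^2 .$$

### 3.2 Balanced Thinning

To discard examples, we use balanced sampling [12] with a covariance guarantee. The following is a variant of Bansal's sub-isotropic rounding [3, 4].

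**Lemma 3.** *Given finitely many weights $w_t>0$, caps $c_t>0$ and vectors $y_t\in\mathbb R^k$, one can draw weights $w'_t\ge0$ such that:*

- *$\mathbb E w'=w$ and $\operatorname{Cov}(w')\preceq2\operatorname{diag}(w_tc_t)$;*
- *$\sum_tw'_t=\sum_tw_t$ and $\sum_tw'_ty_t=\sum_tw_ty_t$ always;*
- *at most $\sum_tw_t/c_t+2k+4$ of the $w'_t$ are nonzero.*

Thinning preserves the weighted mean of every affine function of the $y_t$. For any vectors $a_t$ and *any* affine map $F$, we therefore have
$$\mathbb E\Big\|\sum_t(w'_t-w_t)a_t\Big\|^2\le2\sum_tw_tc_t\|a_t-F(y_t)\|^2.\tag{2}$$
The estimator thus benefits from the best affine predictor without having to learn it.

### 3.3 The Estimator

Fix an integer $m\ge\log d$ and let $N=md$. Let $J$ be the least power of two with $J\ge\min(m,d)$. Level indices $i,j$ range over powers of two, and we read $0/0$ as $0$.

**Step 1 (pilot).** Use separate local draws for each of the following tasks.

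- Let $\psi$ be the mean of $m$ local draws.
- Form $m$ differences of pairs of local draws, and sum their outer products. Do this twice. For $j<J$, let $W'_j$ and $W''_j$ be spanned by the top $\min(2j,d)$ eigenvectors of the two sums. Set $A_j=\psi+W'_j+W''_j$.
- Take $m$ more local draws, and let $\hat e_j$ be their mean distance to $A_j$.

For $j<J$, define the target sizes
$$m_j=\frac Nj\left(\frac1{\sqrt j}+\sqrt{\frac jJ}+\frac{\sqrt j\,\hat e_j}{\sum_{i<J}\sqrt i\,\hat e_i}\right).\tag{3}$$

**Step 2 (thinning).** Take $N$ fresh examples with weights $w_t=1/N$. Call an example a *survivor* while its weight is positive. For $j=1,2,4,\dots,J$:

- Draw one fresh level-$j$ sketch and apply it to all survivors, obtaining vectors $y_t$.
- If $j<J$, compute $s_t=\operatorname{dist}(y_t,GA_j)$ and $\bar s=\sum_tw_ts_t$, and set $1/c_t=m_j(1+s_t/\bar s)$. If $j=J$, set $c_t=1/m$.
- Replace the weights using Lemma 3.

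**Step 3 (explanation).** For each remaining survivor, let $\bar b_t$ be the mean of $\lceil mw_t\rceil$ independent runs of Lemma 1 on that example. Return
$$\hat\phi=\sum_tw_t\bar b_t .$$

We call this estimator *thinned KernelSHAP*. The pilot divides the budget among the levels. The scores $s_t$ protect rare, influential examples that the pilot may have missed.

## 4 ESTIMATOR PROPERTIES

We now bound the estimator's error, show that the bound is optimal, and quantify the value of adaptivity.

### 4.1 Bias and Variance

Our main result holds with $m$ proportional to $n/d$ (proof in Appendix B).

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $n\ge Cd\log d$, thinned KernelSHAP can be run with at most $n$ evaluations using only $d$ and $n$ as inputs. For every stochastic game with finite second moments,*
$$\mathbb E\hat\phi=\phi\qquad\text{and}\qquad\mathbb E\|\hat\phi-\phi\|^2\le C\,\frac{\Lambda^2+d\,\tau_{cn/d}+dR}{n}.$$

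The term $\Lambda^2/n$ is the cost of variation between examples, and it would remain if $\Sigma$ were known. The term $d\tau_{cn/d}/n$ is the cost of unknown directions: each takes about $d$ evaluations to learn, so only about $n/d$ can be learned. This term disappears once $n\ge d^2/c$. The term $dR/n$ is the regression error familiar from deterministic games [22].

Independent runs of the estimator are unbiased and have finite covariance. The asymptotic confidence intervals used in [9] therefore apply to their average as the number of runs grows.

### 4.2 Optimality

Given $\sigma_1\ge\dots\ge\sigma_d\ge0$ and $R\ge0$, let $\mathcal G(\sigma,R)$ be the class of stochastic games whose spectrum is termwise at most $\sigma$ and whose residual is at most $R$. In statements about this class, $\Lambda$ and $\tau_k$ are computed from $\sigma$. All three terms of Theorem 1 are necessary (proof in Appendix C).

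**Theorem 2.** *Let $n\ge d$. If $R>0$, assume also that $n\le2^{d/2-2}$. Every estimator $\tilde\phi$ with at most $n$ evaluations satisfies*
$$\sup_{\mathcal G(\sigma,R)}\mathbb E\|\tilde\phi-\phi\|^2\ge c\,\frac{\Lambda^2+d\,\tau_{Cn/d}+dR}{n},$$
*where $c,C>0$ are absolute constants.*

Consequently, there is an absolute $K$ with the following property whenever both theorems apply. With $Kn$ evaluations, thinned KernelSHAP has worst-case error on $\mathcal G(\sigma,R)$ no larger than that of the best estimator with $n$ evaluations, even one designed for that class.

### 4.3 The Role of Adaptivity

Several standard estimators are non-adaptive when run with a fixed budget. These include permutation sampling [10], averages of local KernelSHAP explanations, and stochastic KernelSHAP [9] with its two endpoint means estimated from evaluations. No such method can exploit a decaying spectrum in the worst case (proof in Appendix D).

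**Theorem 3.** *Under the assumptions of Theorem 2, every non-adaptive estimator satisfies*
$$\sup_{\mathcal G(\sigma,R)}\mathbb E\|\tilde\phi-\phi\|^2\ge c\,\frac{d(\tau_0+R)}n .$$
*For $n\ge Cd$, averaging local draws attains this rate.*

## 5 EXAMPLES

**Decaying spectra.** Suppose that $R=0$. Since $\sigma_i\le\Lambda/i$, we have $\tau_k\le\Lambda^2/k$. Theorem 1 then gives root mean squared error $\varepsilon$ with
$$O\big(\Lambda^2/\varepsilon^2+d\Lambda/\varepsilon+d\log d\big)$$
evaluations. The number of players no longer multiplies $\varepsilon^{-2}$. Table 1 specializes Theorems 1–3 to several spectra.

*Table 1: Order of the minimax mean squared error for $R=0$ and $n\ge Cd\log d$. Constants may depend on $\alpha$.*

| Spectrum | All estimators | Non-adaptive estimators |
|---|---|---|
| $\sigma_i=1$ | $d^2/n$ | $d^2/n$ |
| $\sigma_i=i^{-\alpha}$, $\frac12<\alpha<1$ | $d^{2-2\alpha}/n+(d/n)^{2\alpha}$ | $d/n$ |
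| $\sigma_i=1/i$ | $(\log d)^2/n+(d/n)^2$ | $d/n$ |
| $\sigma_i=i^{-\alpha}$, $\alpha>1$ | $1/n+(d/n)^{2\alpha}$ | $d/n$ |
| $\sigma=(1,0,\dots,0)$ | $1/n$ | $d/n$ |

**SAGE.** Consider squared loss, marginal feature removal, and a model $f(x)=f_0+\sum_if_i(x_i)$ with centered components. On a labeled example $(x,y)$, the game is $-(y-f_0-\sum_iz_if_i(x_i))^2$. It is quadratic, so $R=0$, and its local values are
$$a_i=f_i(x_i)\,\big(2y-f_0-f(x)\big).$$
If the second factor is bounded by $B$ in absolute value, then $\Sigma\preceq B^2\operatorname{Cov}\big((f_i(X_i))_i\big)$. When a few latent factors drive the feature effects, the game inherits their spectral decay.

**Linear measurements.** For any square-integrable random vector $U$, the game $V(z,U)=z^TU$ has $\phi=\mathbb EU$ and $R=0$. Our lower bounds for $R=0$ use only such games, and their proofs allow arbitrary real vectors $z$. The theorems therefore also describe mean estimation from scalar linear measurements, such as estimating a mean gradient from directional derivatives of per-example losses. For $n\ge Cd\log d$, binary measurements achieve the same minimax rate as real ones.

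## 6 DISCUSSION

We characterized the evaluation cost of stochastic cooperative games through the spectrum of their local explanations and their regression residual. A single unbiased estimator attains this cost without knowing either quantity.

The construction draws on several earlier ideas. Dividing a budget across resolutions is the principle of multilevel Monte Carlo [14, 18], and our resolutions are random sketches as in randomized low-rank approximation [16]. Thinning has been used to compress inputs before explaining them [2], and it is known to benefit from low rank when the data are fully observed [6]. Here, observing the vectors is the cost to be minimized.

The quantity $(\operatorname{Tr}\Sigma^{1/2})^2$ has precedents for known matrices, in quantum state estimation [15] and in unbiased low-rank approximation [5]. Allocating samples to features according to their variances [25] is a coordinatewise analogue. Gaps between adaptive and non-adaptive mean estimation were proved for entrywise access by Heinrich [17] and Acharya et al. [1], using mixed-norm and block-sparse classes. Our results treat unknown eigenvectors, arbitrary spectra and non-additive games at finite budgets.

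There are limits to the gains. If $R$ is comparable to $\operatorname{Tr}\Sigma$, then in the range of Theorem 2 simple averaging is already rate-optimal. We count game evaluations, each of which may require many model calls. Our constants are not optimized, thinning solves semidefinite feasibility problems, and we have not tested the method empirically. The rate for budgets below $d\log d$ is left open.

## A SKETCHING AND THINNING PROOFS

### A.1 Properties of Probes

Given $p$, a probe vector $x$ has independent, centered, bounded entries. It is therefore sub-Gaussian with an absolute constant, and $\mathbb Exx^T=I$. It follows that $\mathbb E\|Gv\|^2=\|v\|^2$ and $\mathbb E\|Gv\|^4\lesssim\|v\|^4$.

We use the following result [26, Theorem 4.6.1]. If a $k\times q$ matrix has independent, centered, isotropic rows of sub-Gaussian norm at most $K$, then its smallest singular value is at least $\sqrt k-CK^2(\sqrt q+t)$ with probability at least $1-2e^{-t^2}$.

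Call $G$ *stable* on a subspace if $\|Gv\|\ge\|v\|/2$ there. We choose $C_1$ so that a level-$j$ sketch is stable on any fixed subspace of dimension at most $5j$, except with probability $e^{-2j}$.

A probe selects a given $z\ne\mathbf 0,\mathbf 1$ with probability at most
$$2\int_0^1p^{|z|}(1-p)^{d-|z|}\,dp=\frac2{(d+1)\binom d{|z|}}\le\mu_{\rm Sh}(z),$$
because $2|z|(d-|z|)\le d^2-1$. Since $r$ vanishes at $\mathbf 0$ and $\mathbf 1$, we obtain
$$\mathbb E\|\nu(u)\|^2\le5R(u).\tag{4}$$

### A.2 Lemma 1 Proof

We suppress $u$ in $a$, $Y$ and $r$. Redraw a level-$d$ sketch until it is stable on $\mathbb R^d$, which requires no evaluations. Then evaluate it and let $\tilde a$ minimize $\|y-G\tilde a\|$. Stability gives $\|\tilde a-a\|\le2\|\nu\|$. Each draw is accepted with probability at least $1/2$, so $\mathbb E\|\tilde a-a\|^2\le40R(u)$ by Eq. 4.

Let $\pi$ be the distribution that picks a size uniformly from $\{1,\dots,d-1\}$ and then a uniform coalition of that size. Put $x_z=Pz$ and $\omega_z=d(d-1)/(|z|(d-|z|))$. Then $\omega_z\|x_z\|^2=d-1$ and $\pi(z)\omega_z=\frac d{d-1}\mu_{\rm Sh}(z)$. Permutation symmetry and the optimality condition of Eq. 1 give
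$$\mathbb E_\pi[\omega_zx_zx_z^T]=P,\qquad\mathbb E_\pi[\omega_zx_zr(z)]=0,\qquad\mathbb E_\pi[\omega_zr(z)^2]\le2R(u).\tag{5}$$
For $z\sim\pi$, define
$$g=\omega_zx_z\Big(Y(z)-\tfrac{|z|}dY(\mathbf 1)-x_z^T\tilde a\Big)=\omega_zx_z\big(x_z^T(a-\tilde a)+r(z)\big).$$
Given $\tilde a$, Eq. 5 shows that $\mathbb Eg=P(a-\tilde a)$ and $\mathbb E\|g\|^2\le d(\|a-\tilde a\|^2+2R(u))$. Let $\bar g$ average $d$ conditionally independent copies, and return
$$b=P\tilde a+\bar g+Y(\mathbf 1)\mathbf 1/d.$$
This has mean $a$ and mean squared error at most $42R(u)$. No coalition depends on an observed value. ∎

### A.3 Lemma 2 Proof

Replacing $a$ by $a-\psi$ and $y$ by $y-G\psi$, we may assume that $\psi=0$. If $G$ is stable on $A$, let $F(y)$ minimize $\|y-Gv\|$ over $v\in A$. Otherwise let $F=0$.

Let $a_\perp$ be the component of $a$ orthogonal to $A$. Then $s\le\|Ga_\perp\|+\|\nu\|$, which gives the bound on $\mathbb Es^2$.

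Let $\mathcal E$ be the event that $G$ is stable on $A+\operatorname{span}(a)$, so that $\Pr(\mathcal E^c)\le e^{-2j}$. On $\mathcal E$,
$$\|a-F(y)\|\le2\|Ga-GF(y)\|\le2s+2\|\nu\| .$$
In all cases $\|F(y)\|\le2\|y\|$, so $\|a-F(y)\|\le\|a\|+2\|Ga\|+2\|\nu\|$. We can therefore take
$$Z=12\|\nu\|^2+\mathbb 1_{\mathcal E^c}\big(3\|a\|^2+12\|Ga\|^2\big).$$
Eq. 4, Cauchy–Schwarz and the fourth moment bound give $\mathbb EZ\lesssim R(u)+e^{-j}\|a\|^2$. ∎

### A.4 Lemma 3 Proof

Leave unchanged every weight with $w_t\ge c_t$. For the others, set $x_t=w_t/c_t$, and call $t$ *active* while $0<x_t<1$.

Suppose that $q\ge2k+4$ coordinates are active. Let $E\subseteq\mathbb R^q$ consist of the vectors $v$ with
$$\sum_tv_t=0,\qquad\sum_tc_tv_t=0,\qquad\sum_tc_tv_ty_t=0 .$$
Then $\dim E\ge q/2$. We claim that some $M\succeq0$ with trace one and range in $E$ satisfies $M\preceq2\operatorname{diag}(M)$.

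If not, the minimax theorem for $\operatorname{Tr}\big(H(2\operatorname{diag}(M)-M)\big)$ gives an $H\succeq0$ of trace one such that
$$v^THv>2v^T\operatorname{diag}(H)v\qquad\text{for all nonzero }v\in E.$$
Write $H=DH'D$, where $D=\operatorname{diag}(H)^{1/2}$ and $H'\succeq0$ has diagonal entries at most one. The strict inequality makes $D$ injective on $E$. Hence $H'$ has at least $q/2$ eigenvalues above $2$. This contradicts $\operatorname{Tr}H'\le q$ and proves the claim.

Write $M=\sum_lv_lv_l^T$ with nonzero $v_l\in E$. Let $\alpha_l,\beta_l>0$ be the largest steps along $v_l$ and $-v_l$ that keep the active coordinates in $[0,1]$. Choose $l$ with probability proportional to $1/(\alpha_l\beta_l)$. Move by $\alpha_lv_l$ with probability $\beta_l/(\alpha_l+\beta_l)$, and by $-\beta_lv_l$ otherwise. This step has mean zero and covariance proportional to $M$, and it deactivates a coordinate.

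Repeat until fewer than $2k+4$ coordinates are active, and set $w'_t=c_tx'_t$ for the final vector $x'$. Summing the covariances of the martingale steps gives
$$\operatorname{Cov}(x')\preceq2\operatorname{diag}(\operatorname{Cov}(x'))\preceq2\operatorname{diag}(w_t/c_t),$$
where the last step uses $x'_t\in[0,1]$. This proves the first property. The second follows from the definition of $E$. Finally, $\sum_tx_t$ is conserved, so the unchanged weights and the coordinates equal to one number at most $\sum_tw_t/c_t$ in total. ∎

## B UPPER BOUND PROOF

### B.1 Spectral Estimates

We need a form of Stechkin's inequality. For every $\Gamma\succeq0$,
$$\sum_{j=1,2,4,\dots}\sqrt{j\,\tau_j(\Gamma)}\lesssim\Lambda(\Gamma).\tag{6}$$
Indeed, grouping eigenvalues into blocks $(i,2i]$ gives $\sqrt{\tau_j(\Gamma)}\le\sum_{i\ge j}\sqrt{i\lambda_i}$, with $i$ ranging over powers of two. After exchanging the sums, the left side of Eq. 6 is at most a constant times $\sum_ii\sqrt{\lambda_i}\le2\Lambda(\Gamma)$.

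A pilot sample can miss directions carried by rare examples. For this reason we control its mean distance, rather than its mean squared distance.

**Lemma 4.** *Let $\xi_1,\dots,\xi_{m+1}$ be i.i.d. with $\mathbb E\xi_1\xi_1^T=\Gamma$. Let $W$ be spanned by the top $\min(2j,d)$ eigenvectors of $\sum_{t\le m}\xi_t\xi_t^T$, with ties broken by a fixed rule depending only on this matrix. Then*
$$\mathbb E\operatorname{dist}(\xi_{m+1},W)\lesssim\sqrt{\tau_j(\Gamma)}+\Lambda(\Gamma)/\sqrt m .$$

*Proof.* We may assume $2j<d$. Let $H=\sum_{t\le m+1}\xi_t\xi_t^T$ and fix $\kappa>\tau_j(H)/j$. Then $\kappa$ exceeds the $(2j+1)$-th eigenvalue of $H$. Let $\rho_t$ be the distance from $\xi_t$ to the top $2j$-dimensional eigenspace of $H_t=H-\xi_t\xi_t^T$, and put $h_t(\lambda)=\xi_t^T(H+\lambda I)^{-1}\xi_t$.

For $\lambda\ge\kappa$, the remaining eigenvalues of $H_t$ are at most $\lambda$. The Sherman–Morrison formula gives
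$$\rho_t^2\le2\lambda\,\xi_t^T(H_t+\lambda I)^{-1}\xi_t=\frac{2\lambda h_t(\lambda)}{1-h_t(\lambda)} .$$
If $h_t(\kappa)\le1/2$, then $\rho_t^2\le4\kappa h_t(\kappa)$. Otherwise choose $\lambda>\kappa$ with $h_t(\lambda)=1/2$, so that $\rho_t^2\le2\lambda$. With inverses taken on the range of $H$, we have $h_t(\lambda)\le\xi_t^TH^{-1/2}\xi_t/(2\sqrt\lambda)$, and hence $\sqrt\lambda\le\xi_t^TH^{-1/2}\xi_t$. In both cases,
$$\rho_t\le2\sqrt{\kappa h_t(\kappa)}+\sqrt2\,\xi_t^TH^{-1/2}\xi_t .$$

Now $\sum_t\kappa h_t(\kappa)=\operatorname{Tr}\big(\kappa H(H+\kappa I)^{-1}\big)\le j\kappa+\tau_j(H)$. Summing over $t$ and letting $\kappa$ decrease to $\tau_j(H)/j$ gives
$$\sum_t\rho_t\le2\sqrt{2(m+1)\tau_j(H)}+\sqrt2\,\Lambda(H).$$
The $\rho_t$ are identically distributed, both $\tau_j$ and $\Lambda$ are concave, and $\mathbb EH=(m+1)\Gamma$. Jensen's inequality gives the result. ∎

### B.2 Theorem 1 Proof

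**Cost.** Note that $J\le2\min(m,d)$, so $J^2\le4N$. The pilot and the first sketch cost $O(N)$. The weights always sum to one, so $\sum_tw_t/c_t\le2m_j$ at level $j<J$. That level leaves $O(m_j+j)$ survivors, and the next sketch costs $O(jm_j+j^2)$. By Eq. 3, these costs sum to $O(N)$.

Level $J$ leaves $O(m+J)=O(m)$ survivors, so Step 3 makes $O(m)$ runs of Lemma 1. The total is always at most $C_2md$ for an absolute $C_2$. We take $m=\lfloor n/(C_2d)\rfloor$. For $C$ large enough, this satisfies $m\ge\log d$ and $m\gtrsim n/d$.

**Error decomposition.** Write $a_t=a(U_t)$ for the examples in Step 2. Given the pilot and these examples, the weights form a martingale. Thus $\hat\phi-\phi$ is a sum of square-integrable martingale differences: the initial sampling error, the change in $\sum_tw_ta_t$ at each level, and the noise in Step 3. This proves that $\mathbb E\hat\phi=\phi$.

Let $\delta_j$ be the mean squared change at level $j$. By Lemma 1, Step 3 contributes at most a constant times $\mathbb E\sum_tw_tR(U_t)/m=R/m$. Therefore
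$$\mathbb E\|\hat\phi-\phi\|^2\lesssim\frac{\tau_0}N+\sum_{j\le J}\delta_j+\frac Rm .\tag{7}$$

**Moments of the weights.** Let $\mathbb E_0$ denote expectation given the pilot. The middle term of Eq. 3 gives
$$\sum_{j<J}\frac1{m_j}\le\sum_{j<J}\frac{\sqrt{jJ}}N\lesssim\frac JN\lesssim\frac1m .\tag{8}$$
Let $h$ be a square-integrable function determined by the pilot. The weights entering any level satisfy
$$\mathbb E_0\sum_tw_th(U_t)=\mathbb E_0h(U),\qquad\mathbb E_0\Big(\sum_tw_th(U_t)\Big)^2\le(\mathbb E_0h(U))^2+\frac Cm\mathbb E_0h(U)^2.\tag{9}$$
The identity is the martingale property. For the inequality, the initial variance is at most $\mathbb E_0h^2/N$. Each level $i<J$ has $c_t\le1/m_i$, so by Lemma 3 it adds variance at most $2\mathbb E_0h^2/m_i$. Eq. 8 bounds the sum.

**The last level.** Apply Lemma 2 with base point $\phi$ and the affine subspace through $\phi$ spanned by the top $\min(J,d)$ eigenvectors of $\Sigma$. The estimator need not know this subspace, because Eq. 2 holds for every affine map. The sketch is independent of the examples and the incoming weights, so Eqs. 2 and 9 give
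$$\delta_J\lesssim\frac{\tau_J+R+e^{-J}\tau_0}m\le\frac{\tau_m+R}m+\frac{\tau_0}N.\tag{10}$$
Here we used $J\ge\min(m,d)\ge\log d$.

**The other levels.** A local draw $b$ has mean $\phi$ and covariance $\Gamma=\Sigma+\Gamma'$, where $\Gamma'\succeq0$ and $\operatorname{Tr}\Gamma'\lesssim R$. The triangle inequality for the nuclear norm of the block matrix $[\Sigma^{1/2},\Gamma'^{1/2}]$ gives
$$\operatorname{Tr}\Gamma\le\Lambda(\Gamma)^2\le\big(\Lambda+\sqrt{d\operatorname{Tr}\Gamma'}\big)^2\lesssim\Lambda^2+dR.\tag{11}$$
For a fresh local draw $b$, define $T=\mathbb E_0\|b-\psi\|^2$ and $e_j=\mathbb E_0\operatorname{dist}(b,A_j)$. Then
$$\mathbb ET\le2\operatorname{Tr}\Gamma,\qquad\mathbb E(\hat e_j-e_j)^2\le2\operatorname{Tr}\Gamma/m.\tag{12}$$

Fix $j<J$. The caps satisfy both $c_t\le1/m_j$ and $c_ts_t\le\bar s/m_j$. Eq. 2 and Lemma 2, applied to $A_j$, yield
$$\delta_j\lesssim\mathbb E\,\frac{\bar s^2+\sum_tw_tZ(U_t)}{m_j}.$$

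Put $h(u)=\operatorname{dist}(a(u),A_j)+\sqrt{R(u)}$. By Minkowski's inequality and Lemma 2, the expectation of $\bar s^2$ over the current sketch is at most a constant times $(\sum_tw_th(U_t))^2$. Since $\mathbb E[b\mid U]=a(U)$, Jensen's inequality gives
$$\mathbb E_0h\le e_j+\sqrt R,\qquad\mathbb E_0\|a(U)-\psi\|^2\le T,\qquad\mathbb E_0h^2\le2T+2R.$$
Eq. 9 now implies
$$\delta_j\lesssim\mathbb E\,\frac{\hat e_j^2+\big[(\hat e_j-e_j)^2+R+T/m\big]+e^{-j}T}{m_j}.$$

We bound the three parts of this numerator using the third, second and first terms of Eq. 3, respectively. With Eqs. 8 and 12, this gives
$$\sum_{j<J}\delta_j\lesssim\frac1N\mathbb E\Big(\sum_{j<J}\sqrt j\,\hat e_j\Big)^2+\frac JN\Big(R+\frac{\operatorname{Tr}\Gamma}m\Big)+\frac{\operatorname{Tr}\Gamma}N\sum_jj^{3/2}e^{-j}.\tag{13}$$
Because $J\le2\min(m,d)$, the last two terms are $O((dR+\operatorname{Tr}\Gamma)/N)$.

**The pilot term.** For fresh local draws $b,b'$, let $f'_j=\mathbb E_0\operatorname{dist}(b-b',W'_j)$, and define $f''_j$ likewise. Jensen's inequality in $b'$ gives
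$$e_j\le\|\psi-\phi\|+\min(f'_j,f''_j).$$
The variables $f'_j$ and $f''_j$ are i.i.d., so
$$\mathbb E\min(f'_j,f''_j)^2\le\mathbb E[f'_jf''_j]=(\mathbb Ef'_j)^2.$$
Apply Lemma 4 with second moment matrix $2\Gamma$. Together with Eq. 12 and $\mathbb E\|\psi-\phi\|^2=\operatorname{Tr}\Gamma/m$, it shows that
$$(\mathbb E\hat e_j^2)^{1/2}\lesssim\sqrt{\tau_j(\Gamma)}+\Lambda(\Gamma)/\sqrt m .$$
Minkowski's inequality, Eq. 6 and $\sum_{j<J}\sqrt j\lesssim\sqrt m$ bound the first term of Eq. 13 by $O(\Lambda(\Gamma)^2/N)$.

Combining Eqs. 7, 10, 11 and 13, we conclude that
$$\mathbb E\|\hat\phi-\phi\|^2\lesssim\frac{\Lambda^2+d\tau_m+dR}{md}.$$
Since $m\gtrsim n/d$, the theorem follows. ∎

## C LOWER BOUND PROOF

We prove each of the three terms separately, using a Gaussian prior on games. We condition on the estimator's random seed and relabel examples so that it uses only $U_1,\dots,U_n$. If, with probability at least $p$, the random game lies in $\mathcal G(\sigma,R)$ and the squared error is at least $v$, then the worst-case mean squared error is at least $pv$.

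### C.1 Gaussian Tools

We use three standard facts.

**(G1)** After adaptively chosen linear observations of a Gaussian vector, the posterior is Gaussian. Its covariance is the same as if the realized functionals had been fixed in advance. This follows by conditioning on one observation at a time.

**(G2)** If $X$ is Gaussian with $\operatorname{Tr}\operatorname{Cov}(X)\ge v$, then $\Pr(\|X-x\|^2\ge v/2)\ge1/12$ for every $x$. This is the Paley–Zygmund inequality with $\mathbb E\|X-x\|^4\le3(\mathbb E\|X-x\|^2)^2$.

**(G3)** A $k\times d$ standard Gaussian matrix has operator norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [11]. For $k\le d$, its norm is therefore at most $10\sqrt d$, except with probability $e^{-32d}$.

The next lemma allows examples to share random components.

**Lemma 5.** *Fix $\Gamma\succeq0$, finitely many amplitudes $\gamma_k$, and labels $\ell_k(t)$. Put $\gamma^2=\sum_k\gamma_k^2$. Let $\theta\sim\mathcal N(0,\gamma^2d\,\Gamma/n)$ and $\xi_{k,\ell}\sim\mathcal N(0,\Gamma)$ be independent, and let*
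$$a_t=\theta+\sum_k\gamma_k\,\xi_{k,\ell_k(t)} .$$
*After at most $n$ adaptive observations of the form $q^Ta_t$ with $q\in\mathbb R^d$, the posterior covariance of $\theta$ has trace at least $\gamma^2\Lambda(\Gamma)^2/(2n)$.*

*Proof.* By (G1), it suffices to consider a fixed design. The posterior mean is then $\sum_tB_ta_t$ for matrices with $\sum_t\operatorname{rank}B_t\le n$. Let $B=\sum_tB_t$ and $B_{k,\ell}=\sum_{t:\ell_k(t)=\ell}B_t$. The posterior trace equals the mean squared error of the posterior mean, which is
$$\frac{\gamma^2d}n\|(I-B)\Gamma^{1/2}\|_F^2+\sum_k\gamma_k^2\sum_\ell\|B_{k,\ell}\Gamma^{1/2}\|_F^2 .$$
Put $\beta=\operatorname{Tr}(B\Gamma^{1/2})$. Every square matrix satisfies $|\operatorname{Tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. By Cauchy–Schwarz, each inner sum is thus at least $\beta^2/n$. The first squared norm is at least $(\Lambda(\Gamma)-\beta)^2/d$. The total is at least
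$$\frac{\gamma^2}n\big((\Lambda(\Gamma)-\beta)^2+\beta^2\big)\ge\frac{\gamma^2\Lambda(\Gamma)^2}{2n}.\qquad∎$$

### C.2 The Variation Term

Let $\Gamma$ be any covariance matrix with eigenvalues $\sigma_i^2$. Take $V(z,U)=z^TU$ with $U\sim\mathcal N(\theta,\Gamma)$. This game lies in $\mathcal G(\sigma,0)$ and has $\phi=\theta$. Lemma 5, with one unit amplitude and distinct labels, gives Bayes risk at least $\Lambda^2/(2n)$. This holds even when $\Gamma$ is known.

### C.3 The Tail Term

Let $k_0$ be the least power of two with $k_0\ge768n/d$, so that $2k_0\le3072n/d$. We may assume $\tau_{2k_0}>0$. For powers of two $k$ with $k_0\le k\le d/2$, set
$$\Delta_k=\sigma_{2k}^2-\sigma_{4k}^2,\qquad\gamma_k^2=\frac{k\Delta_k}{100d}.$$
Summation by parts gives $\sum_kk\Delta_k\ge\frac12\sum_kk\sigma_{2k}^2\ge\tau_{2k_0}/4$. Hence $\gamma^2\ge\tau_{2k_0}/(400d)$.

Draw $\theta$ and $\xi_{k,1},\dots,\xi_{k,k}$ as in Lemma 5 with $\Gamma=I$. These vectors define a game as follows. An example is a list $U=(\ell_k)_k$ of independent labels, with $\ell_k$ uniform on $\{1,\dots,k\}$, and
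$$V(z,U)=z^T\Big(\theta+\sum_k\gamma_k\xi_{k,\ell_k}\Big).$$

The covariance of the local vector is a sum of one matrix for each $k$, of rank at most $k$. By (G3), except with probability $de^{-32d}$, each of these has norm at most $\Delta_k$. The matrices with $2k\le i$ have total rank below $i$. By Weyl's inequality, the $i$-th eigenvalue of the sum is at most $\sum_{2k>i}\Delta_k\le\sigma_i^2$. On this event the game lies in $\mathcal G(\sigma,0)$.

Let $v=\gamma^2d^2/(2n)$. Conditioning on the labels of $U_1,\dots,U_n$, Lemma 5 and (G2) give $\|\tilde\phi-\theta\|^2\ge v/2$ with probability at least $1/12$. Moreover,
$$\mathbb E\|\phi-\theta\|^2=\sum_k\frac{\gamma_k^2d}k\le\frac{\gamma^2d}{k_0}\le\frac v{384},$$
so $\|\phi-\theta\|^2\le v/8$ except with probability $1/48$.

With probability at least $1/12-1/48-de^{-32d}\ge1/24$, the game is therefore in the class and $\|\tilde\phi-\phi\|^2\ge v/8$. The worst-case error is at least $v/192\gtrsim d\,\tau_{3072n/d}/n$.

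### C.4 The Residual Term

Let $R>0$ and $\rho=R/24$, and use the notation $x_z,\omega_z,\pi$ of Appendix A.2. Consider the deterministic game
$$V(z)=x_z^T\theta+\eta(z),\qquad\theta\sim\mathcal N(0,\rho P/n),\qquad\eta(z)\sim\mathcal N(0,\rho\|x_z\|^2/d).$$
We impose $\eta(\mathbf 1-z)=-\eta(z)$ and take these variables to be otherwise independent. Then $V(\mathbf 0)=V(\mathbf 1)=0$, $Y=V$, and the spectrum is zero.

The vector $\theta$ is feasible in Eq. 1, so the residual is at most $\sum_z\mu_{\rm Sh}(z)\eta(z)^2$. This sum has mean $\rho(d-1)^2/d^2$. By Markov's inequality, the game lies in $\mathcal G(\sigma,R)$ with probability at least $23/24$.

On $\mathbf 1^\perp$, the prior precision of $\theta$ has trace at most $nd/\rho$, and each evaluation adds at most $d/\rho$. The posterior precision $Q$ thus satisfies $\operatorname{Tr}Q\le2nd/\rho$.

Call $z$ *unseen* if neither it nor its complement was evaluated. Eq. 5 gives $\phi=\mathbb E_\pi[\omega_zx_zV(z)]$. Given the observations, $\phi$ is therefore a known vector plus $H\theta$ plus independent Gaussian noise, where
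$$H=\sum_{z\text{ unseen}}\pi(z)\omega_zx_zx_z^T,\qquad\operatorname{Tr}H=(d-1)\,\pi(\text{unseen}).$$
At least half of the sizes $1,\dots,d-1$ lie in $[d/4,3d/4]$. Each such size has at least $2^{d/2}\ge4n$ coalitions, by $\binom dk\ge(d/k)^k$ and symmetry. Hence $\pi(\text{unseen})\ge1/4$.

By Cauchy–Schwarz, the posterior covariance of $\phi$ has trace at least
$$\operatorname{Tr}(HQ^{-1}H)\ge\frac{(\operatorname{Tr}H)^2}{\operatorname{Tr}Q}\ge\frac{(d-1)^2\rho}{32nd}.$$
By (G2), with probability at least $1/12-1/24$, the game is in the class and the squared error is at least half this value. The worst-case error is therefore at least a constant times $dR/n$.

Taking the largest of the three bounds proves Theorem 2. ∎

## D NON-ADAPTIVE ESTIMATOR PROOF

For the upper bound, the budget pays for a number of local draws proportional to $n/d$. Each has mean $\phi$ and total variance $O(\tau_0+R)$, which gives the stated rate.

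For the lower bound, let $L=\lceil3072n/d\rceil$. Appendices C.3 and C.4 supply the terms $d\tau_L/n$ and $dR/n$. It remains to obtain $dS/n$, where $S=\sum_{i\le L}\sigma_i^2$ may be assumed positive.

Draw independent vectors $g_i\sim\mathcal N(0,I)$. Let $U$ be uniform on $\{1,\dots,L\}$, and take the additive game with
$$a(i)=\sigma_i\sqrt{\frac L{100d}}\;g_i,\qquad\text{so that}\qquad\phi=\frac1{\sqrt{100dL}}\sum_{i\le L}\sigma_ig_i .$$
Its covariance is at most $\sum_{i\le\min(L,d)}\sigma_i^2g_ig_i^T/(100d)$ in the semidefinite order. By (G3), the game lies in $\mathcal G(\sigma,0)$ except with probability $e^{-32d}$.

Let $n_i$ count the evaluations made on examples with label $i$. The design is independent of the labels, so $\mathbb En_i\le n/L\le d/4$. Markov's inequality gives $\sum_i\sigma_i^2n_i\le dS/2$ with probability at least $1/2$.

Given the labels and the design, at most $n_i$ linear functionals of $g_i$ are observed. On the event above, the posterior covariance of $\phi$ thus has trace at least
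$$\sum_{i\le L}\frac{\sigma_i^2(d-n_i)}{100dL}\ge\frac S{200L}.$$
By (G2), with probability at least $1/24-e^{-32d}$, the game is in the class and the squared error is at least $S/(400L)\gtrsim dS/n$. Since $S+\tau_L=\tau_0$, Theorem 3 follows. ∎
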